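# A characterization of the convex objectives, weight matrices and barriers with uniformly bounded marginal derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal derivatives of the weighted analytic center solution of a linear program are bounded independently of the weights. We determine exactly how far this phenomenon extends. Call a family of closed proper convex functions on $\mathbb R^n$ stable if, for every constraint matrix, the optimal sets are Lipschitz in the right-hand side, with a constant independent of the function and of any added linear cost. We prove that a family is stable if and only if its members have increasing differences on the cells of one finite hyperplane arrangement. In particular, the Dikin–Stewart–Todd theorem has a converse. A set of symmetric positive definite weight matrices gives bounded scaled projections onto every subspace only if its members have the form $G^TDG$, with $G$ fixed and $D$ nonnegative and diagonal. We also show that stability passes from minimizers to the associated log-concave distributions. Consequently, the center of gravity of a bounded, strictly feasible region in standard form is Lipschitz in the right-hand side, uniformly over product log-concave weights. The volumetric, entropic and universal barriers of a polytope are shown to be stable.

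*Keywords:* Analytic central path; Scaled projections; Sensitivity analysis; Center of gravity

## 1. Introduction

Let $n\ge 2$, and consider the linearly constrained convex program

$$
\text{(CP)}\qquad \min\{cx+f(x): Ax=b\}.
$$

Here $A\in\mathbb R^{m\times n}$ has rank $m\ge1$, $c$ is a row vector, and $f:\mathbb R^n\to(-\infty,+\infty]$ is closed, proper and convex. The set of optimal solutions with finite objective value is denoted by $\mathcal P_f^*(b,c)$. Unmarked norms are Euclidean, and $f^*$ is the conjugate of $f$.

A family $\mathcal F$ of such functions is *stable for $A$* if there is a constant $\mathcal M$ such that

$$
\operatorname{dist}\big(x,\mathcal P_f^*(b',c)\big)\le \mathcal M\|b'-b\| \tag{1}
$$

for all $f\in\mathcal F$, all $b,b',c$ with $\mathcal P_f^*(b',c)\ne\emptyset$, and all $x\in\mathcal P_f^*(b,c)$. The family is *stable* if it is stable for every $A$. When the solution is unique and differentiable in $b$, (1) is a uniform bound on its marginal derivatives. For example, if $f(x)=\frac12x^TWx$ with $W$ symmetric positive definite, the matrix of marginal derivatives is

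$$
A_W^+=W^{-1}A^T(AW^{-1}A^T)^{-1},
$$

and $I-A_W^+A$ is the $W$-scaled projection onto $\operatorname{null}(A)$.

Many basic results of sensitivity analysis assert that some family is stable. For the indicator function of the nonnegative orthant, this goes back to Hoffman [11]; see [4,17]. For quadratics with diagonal $W$, it is the theorem of Dikin [5], Stewart [23] and Todd [25]. Forsgren [7] extended that theorem to diagonally dominant $W$, and Forsgren and Sporre [8] extended it to nonnegative combinations of finitely many fixed positive semidefinite matrices. The functions $-\mu\sum_i\omega_i\ln x_i$ give the weighted central paths. Holder and Caron [12] used Stewart's theorem to bound their limiting and marginal derivatives over all normalized weights $\omega$; see also [13]. In semidefinite programming, by contrast, the central optimal solution need not be continuous in $b$ [24].

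The positive results above give only sufficient conditions. The one converse we know of is due to Walkup and Wets [27] and concerns a single set: a closed convex set whose parallel sections always vary in a Lipschitz manner is a polyhedron. This paper gives a necessary and sufficient condition for an arbitrary family of convex functions.

Let $G$ be a matrix with rows $g_1,\dots,g_N$. The *cells* of $G$ are the cones $\{x:\epsilon_jg_jx\ge0 \text{ for all } j\}$, where $\epsilon\in\{\pm1\}^N$. Thus $u$ and $w$ lie in a common cell exactly when $(g_ju)(g_jw)\ge0$ for all $j$. We say that $f$ has *type $G$* if

$$
f(x+u)+f(x+w)\le f(x)+f(x+u+w) \tag{2}
$$

for all $x$, whenever $u$ and $w$ lie in a common cell. A family has *finite type* if one $G$ serves for all its members.

Every sum $\sum_j\phi_j(g_jx)$ with $\phi_j$ convex has type $G$. This fact underlies the sensitivity, proximity and test set theorems for separable objectives [9,10,19], and a quadratic version of (2) is studied in [15]. Separability is not required, however. For example, $\ln\sum_ie^{x_i}$ has finite type, since its Hessians are nonnegative combinations of the matrices $(e_i-e_j)(e_i-e_j)^T$.

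In Section 2 we prove that a family is stable if and only if it has finite type. No smoothness is assumed. Section 3 shows that the Forsgren–Sporre condition is necessary as well as sufficient. It also characterizes the families of barriers whose marginal derivatives are bounded for every $A$, and shows that it suffices to test a single constraint at a time. Section 4 extends the Lipschitz bound from the minimizer of $f$ to the whole distribution with density proportional to $e^{-f}$. Section 5 applies these results to the classical barriers of a polytope. Our characterizations concern all constraint matrices together, and we do not seek the best constants.

## 2. The stable families of convex functions

For each cell of $G$, fix a finite set of nonzero vectors that generates it as a convex cone. These vectors are the *generators* of $G$. Type $G$ is preserved by sums, positive multiples, translations, averages and the addition of linear functions. A function of type $G$ retains its type when rows are appended to $G$, and $f\circ T$ has type $GT$ for any invertible matrix $T$.

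The first lemma is the easy half of the characterization. Its proof is the classical conformal decomposition argument [4,10].

**Lemma 1.** *A family of finite type is stable.*

**Proof** Fix $A$ and append its rows to $G$. Let $\kappa$ be the largest value of $\|r\|/\|Ar\|_1$ over the generators $r$ with $Ar\ne0$.

Let $x\in\mathcal P_f^*(b,c)$ and $x'\in\mathcal P_f^*(b',c)$. Write $x'-x=\sum_r\lambda_rr$, where $\lambda_r\ge0$ and the generators belong to one cell. Let $u$ be the sum of the terms with $Ar=0$, and let $w$ be the sum of the others. The vectors $Ar$ lie in one orthant, so

$$
\|w\|\le\kappa\sum_r\lambda_r\|Ar\|_1=\kappa\|b'-b\|_1 .
$$

With $F(z)=cz+f(z)$, inequality (2) gives $F(x+u)+F(x+w)\le F(x)+F(x')$. Since $A(x+u)=b$, we have $F(x+u)\ge F(x)$. Hence $F(x+w)\le F(x')$, and $x+w\in\mathcal P_f^*(b',c)$. $\square$

The converse takes three steps. First, stability on the lines parallel to $v$ forces (2) when one increment is along $v$ and the other has a nearby direction.

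**Lemma 2.** *Let $v\neq0$, and suppose that $\mathcal F$ is stable for a matrix $A$ with $\operatorname{null}(A)=\mathbb Rv$. Then there is an open convex cone $U(v)$ containing $v$ such that (2) holds for all $f\in\mathcal F$, all $x$, all $u\in U(v)$, and $w=\lambda v$ with $\lambda\ge0$.*

**Proof** Assume $\|v\|=1$. With $\mathcal M$ as in (1), set

$$
U(v)=\{u: v^Tu>\mathcal M\|Au\|\}.
$$

Fix $f,x,u,\lambda$, and put $\varphi(t)=f(x+tv)$ and $\psi(t)=f(x+u+tv)$. We must show that

$$
\varphi(\lambda)+\psi(0)\le\varphi(0)+\psi(\lambda). \tag{3}
$$

We may assume that the right side is finite. Then $\varphi$ and $\psi$ are closed, proper and convex. They have the same recession function, namely that of $f$ along $v$. Hence the domains of $\varphi^*$ and $\psi^*$ have the same closure [22, Theorems 8.5 and 13.3]. If this closure is a point, then $\varphi$ and $\psi$ are affine with equal slopes, and (3) is an equality. Otherwise, let $I$ be its interior.

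For almost every $p\in I$, both $t=(\varphi^*)'(p)$ and $t'=(\psi^*)'(p)$ exist. For the cost $c=-pv^T$, the unique solutions of (CP) with right-hand sides $Ax$ and $A(x+u)$ are then $x+tv$ and $x+u+t'v$. By (1),

$$
v^Tu+t'-t\le\|u+(t'-t)v\|\le\mathcal M\|Au\|<v^Tu .
$$

So $t'<t$. Both conjugates are locally Lipschitz on $I$, and therefore $\varphi^*-\psi^*$ is nondecreasing on $I$.

Let $p,q\in I$. If $p\le q$, then

$$
\lambda p-\varphi^*(p)-\psi^*(q)\le-\varphi^*(p)+\big(\lambda q-\psi^*(q)\big)\le\varphi(0)+\psi(\lambda).
$$

If $p>q$, the monotonicity just proved gives

$$
\lambda p-\varphi^*(p)-\psi^*(q)\le-\varphi^*(q)+\big(\lambda p-\psi^*(p)\big)\le\varphi(0)+\psi(\lambda).
$$

The supremum of the left side over $p,q\in I$ is $\varphi(\lambda)+\psi(0)$ [22, Theorem 12.2 and Corollary 12.2.2]. This proves (3). $\square$

The cones $U(v)$ can be arbitrarily thin, even for diagonal quadratics. Moreover, two vectors of $U(v)$ need not satisfy (2) with each other, so a finite subcover is not enough. The second step is a simplicial relative of Cousin's covering lemma. Given open sets $U(v)\ni v$, call a list $v_1,\dots,v_k$ a *chain* if $v_j\in U(v_i)$ whenever $i<j$.

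**Lemma 3.** *Let $Q\subset\mathbb R^n$ be a polytope, and assign to each $v\in Q$ an open set $U(v)\ni v$. Then $Q$ is the union of the convex hulls of finitely many chains of points of $Q$.*

**Proof** We use induction on $\dim Q$. The case of a point is trivial. For $v\in Q$, let $Q_v$ be the intersection of $Q$ with a closed cube that is centered at $v$ and contained in $U(v)$. By compactness, finitely many $Q_v$ cover $Q$.

Every point of $Q_v$ lies on a segment from $v$ to a point of a proper face of $Q_v$. By induction, each proper face is covered by the convex hulls of finitely many chains of its own points. These points belong to $U(v)$, so placing $v$ at the front of such a chain gives another chain. The convex hulls of the extended chains cover $Q_v$. $\square$

The third step extends (2) to the whole cone generated by a chain.

**Lemma 4.** *Suppose that $\mathcal F$ is stable for every $A$ with a one-dimensional null space. Let $v_1,\dots,v_k$ be a chain for the sets $U(v)$ of Lemma 2, and let $K$ be the convex cone that it generates. Then (2) holds for all $f\in\mathcal F$, all $x$, and all $u,w\in K$.*

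**Proof** We use induction on $k$, starting from $K=\{0\}$ for $k=0$. Write $u=\alpha v_1+u'$ and $w=\beta v_1+w'$, where $\alpha,\beta\ge0$ and $u',w'$ lie in the cone generated by $v_2,\dots,v_k$. Since $K\subseteq U(v_1)\cup\{0\}$, Lemma 2 gives (2) for every pair of increments $(\lambda v_1,z)$ with $\lambda\ge0$ and $z\in K$. By induction, (2) also holds for the pair $(u',w')$.

We may assume that $x$ and $x+u+w$ lie in $\operatorname{dom}f$. Applying (2) to the pair $((\alpha+\beta)v_1,\,u'+w')$ shows that $x+(\alpha+\beta)v_1$ and $x+u'+w'$ lie in $\operatorname{dom}f$. By convexity, so do $x+tv_1$ and $x+tv_1+u'+w'$ for $0\le t\le\alpha+\beta$. Applying (2) to $(u',w')$ shows the same for $x+tv_1+u'$ and $x+tv_1+w'$.

Let $\Delta(x;u,w)$ be the right side of (2) minus the left side. All function values in the identity

$$
\begin{aligned}
\Delta(x;u,w)={}&\Delta(x;\alpha v_1,\beta v_1)+\Delta(x+\alpha v_1;u',\beta v_1)\\
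&+\Delta(x+\beta v_1;\alpha v_1,w')+\Delta(x+(\alpha+\beta)v_1;u',w')
\end{aligned}
$$

are now known to be finite, and each of the four terms is nonnegative. $\square$

We can now prove the main theorem.

**Theorem 1.** *For any family $\mathcal F$ of closed proper convex functions on $\mathbb R^n$, the following are equivalent.*

(a) *$\mathcal F$ is stable.*

(b) *$\mathcal F$ is stable for every $A$ with a one-dimensional null space.*

(c) *$\mathcal F$ has finite type.*

**Proof** Clearly (a) implies (b), and Lemma 1 shows that (c) implies (a). Assume (b), and apply Lemma 3 to each facet of $[-1,1]^n$, using the sets of Lemma 2. This covers $\mathbb R^n$ by finitely many cones $K_l$, each generated by a chain. Write $K_l=\{x:G_lx\ge0\}$, and let $G$ consist of the rows of all the $G_l$.

Let $u$ and $w$ lie in a common cell of $G$, and choose $l$ with $u+w\in K_l$. Each row $g$ of $G_l$ satisfies $gu+gw\ge0$ and $(gu)(gw)\ge0$, so $gu\ge0$ and $gw\ge0$. Hence $u,w\in K_l$, and Lemma 4 gives (2). $\square$

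Lemma 2 needs only the programs $\min\{\pm v^Tx+\mu f(x):Ax=b\}$ with $\mu>0$. The same families are therefore obtained if the constant is allowed to depend on $c$, provided that it is uniform over the objectives $cx+\mu f(x)$.

We shall also need the invariance of finite type under conjugation, which resembles the conjugacy between M-convex and L-convex functions [18]. Let $G^*$ be the matrix whose rows are the transposed generators of $G$.

**Lemma 5.** *If $f$ is a proper convex function of type $G$, closed or not, then $f^*$ has type $G^*$.*

**Proof** Let $a$ and $a'$ lie in a common cell of $G^*$, and let $x,x'\in\operatorname{dom}f$. Write $x'-x$ as a nonnegative combination of the generators $r$ of one cell of $G$. Let $u$ collect the terms with $a^Tr\ge0$ and $a'^Tr\ge0$, and let $w$ collect the rest. The latter terms have $a'^Tr\le0$. For any $p$,

$$
\big[p^T(x+w)+(p+a+a')^T(x+u)\big]-\big[(p+a)^Tx+(p+a')^Tx'\big]=a^Tu-a'^Tw\ge0 .
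$$

Combining this with $f(x+u)+f(x+w)\le f(x)+f(x')$ gives

$$
\big[(p+a)^Tx-f(x)\big]+\big[(p+a')^Tx'-f(x')\big]\le f^*(p)+f^*(p+a+a').
$$

Take the supremum over $x$ and $x'$. $\square$

**Corollary 1.** *If $\mathcal F$ is stable, then so is $\{f^*:f\in\mathcal F\}$. Furthermore, there is one matrix $H$ such that, for every $f\in\mathcal F$, the closure of $\operatorname{dom}f$ has the form $\{x:Hx\le h\}$, where entries of $h$ may be $+\infty$.*

**Proof** The first statement follows from Theorem 1 and Lemma 5. If $f$ has type $G$, then so does the indicator function of $\operatorname{dom}f$. The support function $\sigma$ of $\operatorname{dom}f$ therefore has type $G^*$. Write any $p$ as $\sum_r\lambda_rr$, with $\lambda_r>0$ and with generators $r$ from one cell of $G^*$. Repeated use of (2) at the origin gives $\sum_r\lambda_r\sigma(r)\le\sigma(p)$. So the finitely many inequalities $r^Tx\le\sigma(r)$ imply all the inequalities $p^Tx\le\sigma(p)$. $\square$

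The theorem of Walkup and Wets corresponds to a family consisting of one indicator function. In that case, condition (b) of Theorem 1 says that parallel chords vary in a Lipschitz manner.

## 3. The marginal and limiting derivatives of central paths

For smooth functions, finite type is a condition on the Hessians. Throughout, $D$ denotes a nonnegative diagonal matrix.

**Lemma 6.** *For every $G$ there is a matrix $\hat G$, with nonzero rows, that has the following property. If $f$ has type $G$ and is $C^2$ near $x$, then $\nabla^2f(x)=\hat G^TD\hat G$ for some $D$. Conversely, a $C^2$ function on $\mathbb R^n$ whose Hessians all have the form $G^TDG$ has type $G$.*

**Proof** Let $\mathcal C$ be the set of symmetric matrices $W$ with $u^TWw\ge0$ whenever $u$ and $w$ lie in a common cell of $G$. Applying (2) to $tu$ and $tw$ and letting $t\to0^+$ shows that $\nabla^2f(x)\in\mathcal C$.

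It suffices to impose the defining inequalities on pairs of generators. So $\mathcal C$ is a polyhedral cone, and is generated by finitely many matrices. Taking $u=w$ shows that each of these is positive semidefinite, and hence is a finite sum of matrices $g^Tg$ with $g$ a nonzero row vector. These vectors form the rows of $\hat G$.

The converse follows from $\Delta(x;u,w)=\int_0^1\!\int_0^1u^T\nabla^2f(x+su+tw)\,w\,ds\,dt$. $\square$

In the next theorem, the implication from (c) to (a) is the result of Forsgren and Sporre [8].

**Theorem 2.** *For any set $\mathcal W$ of symmetric positive definite $n\times n$ matrices, the following are equivalent.*

(a) *$\sup_{W\in\mathcal W}\|A_W^+\|<\infty$ for every $A$ of full row rank.*

(b) *$\sup_{W\in\mathcal W}\|Wv\|/(v^TWv)<\infty$ for every $v\ne0$.*

(c) *There is a matrix $G$ such that every $W\in\mathcal W$ has the form $G^TDG$.*

*These conditions hold for $\mathcal W$ if and only if they hold for $\mathcal W^{-1}=\{W^{-1}:W\in\mathcal W\}$. In (a), it suffices to consider matrices with one row.*

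**Proof** Let $\mathcal F=\{\frac12x^TWx:W\in\mathcal W\}$. Condition (a) says that $\mathcal F$ is stable. By Lemma 6, condition (c) says that $\mathcal F$ has finite type.

Suppose that $\operatorname{null}(A)=\mathbb Rv$ with $\|v\|=1$, and let $z\perp v$ satisfy $Az=b'-b$. The solutions for $b'$ and $b$ differ by

$$
z-\frac{v^TWz}{v^TWv}\,v .
$$

The maximum of $|v^TWz|$ over unit vectors $z\perp v$ is $(\|Wv\|^2-(v^TWv)^2)^{1/2}$. So $\mathcal F$ is stable for this $A$ exactly when (b) holds for $v$. The equivalence now follows from Theorem 1.

Finally, $A=v^T$ gives $A_W^+=W^{-1}v/(v^TW^{-1}v)$. Thus condition (a) for single rows is condition (b) for $\mathcal W^{-1}$. Applying this observation to both $\mathcal W$ and $\mathcal W^{-1}$ proves the last two statements. $\square$

By a *barrier* we mean a closed proper convex function whose domain is open, and which is $C^2$ with positive definite Hessian on that domain. For fixed $A$, $c$ and $f$, the central path $x(\mu,b)$ is the solution of

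$$
\min\{cx+\mu f(x):Ax=b\},\qquad \mu>0,
$$

when that solution exists. If it exists for one $b$, then it is unique, so the objective has no direction of recession in $\operatorname{null}(A)$. It then exists for every $b$ in the open convex set $A(\operatorname{dom}f)$ [22, Theorems 8.7 and 27.3]. By the implicit function theorem, $x(\mu,b)$ is $C^1$ and

$$
D_bx(\mu,b)=A_W^+,\qquad W=\nabla^2f(x(\mu,b)). \tag{4}
$$

For general barriers, the normalization of the weights is replaced by the usual inequality

$$
\nabla f(x)^T\big(\nabla^2f(x)\big)^{-1}\nabla f(x)\le\nu\qquad(x\in\operatorname{dom}f). \tag{5}
$$

**Theorem 3.** *For any family $\mathcal F$ of barriers on $\mathbb R^n$, the following are equivalent.*

(a) *For every $A$, the marginal derivatives $D_bx(\mu,b)$ are bounded uniformly in $f\in\mathcal F$, $\mu$, $b$ and $c$.*

(b) *The same holds for every $A$ with one row.*

(c) *There is a matrix $G$ such that every Hessian of every $f\in\mathcal F$ has the form $G^TDG$.*

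(d) *$\mathcal F$ has finite type.*

*Suppose that these conditions hold, and that every $f\in\mathcal F$ satisfies (5) with the same $\nu$. Then for every $A$ and $c$ there is a constant $\mathcal M$, independent of $f$, $\mu$ and $b$, such that*

$$
\|D_\mu x(\mu,b)\|\le\nu\mathcal M .
$$

*If the path exists for all $\mu>0$, then $x(0,b)=\lim_{\mu\to0^+}x(\mu,b)$ exists, and $x(\mu,b)$ is Lipschitz on $[0,\infty)\times A(\operatorname{dom}f)$ with a constant independent of $f$.*

**Proof** Every $x\in\operatorname{dom}f$ is the solution for $b=Ax$ and $c=-\mu\nabla f(x)^T$. Hence (4) and Theorem 2, applied to the set of all Hessians, show that (a), (b) and (c) are equivalent. Since $A(\operatorname{dom}f)$ is convex, (a) is equivalent to stability, and so to (d).

If $c$ lies in the row space of $A$, the path does not depend on $\mu$. Otherwise, let $\bar A$ be $A$ with the row $c$ appended, and write $\dot x=D_\mu x(\mu,b)$. The optimality conditions and their derivatives give

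$$
c^T+\mu\nabla f\in\operatorname{col}(A^T),\qquad \nabla f+\mu W\dot x\in\operatorname{col}(A^T),\qquad A\dot x=0 .
$$

Thus $W\dot x\in\operatorname{col}(\bar A^T)$. It follows that $\dot x=\bar A_W^+\bar A\dot x$, and so $\|\dot x\|\le\|\bar A_W^+\|\,|c\dot x|$. The same relations give

$$
c\dot x=-\mu\nabla f^T\dot x=\mu^2\dot x^TW\dot x .
$$

By (5) and the Cauchy–Schwarz inequality, the middle term is at most $(\nu\mu^2\dot x^TW\dot x)^{1/2}$. Hence $0\le c\dot x\le\nu$, and Theorem 2 bounds $\|\bar A_W^+\|$. The last statement follows because both partial derivatives are bounded on the convex set $(0,\infty)\times A(\operatorname{dom}f)$. $\square$

The setting of [12] is the case $f=-\sum_i\omega_i\ln x_i$, in which $G=I$ and (5) holds with $\nu=\sum_i\omega_i$. By Corollary 1, no barrier for a nonpolyhedral set satisfies (a).

## 4. The marginal behavior of centers of gravity

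The weighted analytic center is the mode of the density $\prod_ix_i^{\omega_i}$ on the feasible region. This section shows that the whole distribution obeys a uniform Lipschitz bound. The main point is that integrating out a variable preserves finite type, with $G$ changing as in Fourier–Motzkin elimination.

Call $f$ *regular* if it is $C^2$ on the whole space and $\varepsilon I\preceq\nabla^2f\preceq\varepsilon^{-1}I$ for some $\varepsilon>0$. The constants below do not depend on $\varepsilon$.

**Lemma 7.** *For every $G$ there are a matrix $G'$ and a number $L$ with the following properties. Let $f(y,t)$ be a regular function of type $G$ on $\mathbb R^{n-1}\times\mathbb R$.*

(i) *The function $\bar f(y)=-\ln\int e^{-f(y,t)}\,dt$ is regular and has type $G'$.*

(ii) *For $0<\theta<1$, let $q(y,\theta)$ be the $\theta$-quantile of the density on $\mathbb R$ proportional to $e^{-f(y,\cdot)}$. Then $|q(y,\theta)-q(y',\theta)|\le L\|y-y'\|$.*

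**Proof** By Lemma 6, $\nabla^2f=\sum_jd_j\hat g_j^T\hat g_j$ with $d_j\ge0$. Scale the rows so that $\hat g_j=(a_j^T,1)$ for $j$ in an index set $J$, and $\hat g_j=(a_j^T,0)$ for $j\notin J$. The $d_j$ are bounded, as is seen by taking traces. They can be chosen measurably by using the first linearly independent subset of the matrices $\hat g_j^T\hat g_j$ whose cone contains the Hessian.

(i) Fix $y$, and take expectations with respect to the density proportional to $e^{-f(y,\cdot)}$. Regularity justifies differentiation under the integral sign, as well as the integration by parts below. So $\bar f$ is $C^2$, and

$$
\nabla^2\bar f(y)=\mathbb E\,\nabla^2_{yy}f-\operatorname{Cov}(\nabla_yf). \tag{6}
$$

This gives $\nabla^2\bar f\preceq\varepsilon^{-1}I$. Marginals of log-concave functions are log-concave [21]. Applying this to $\exp(-f+\frac\varepsilon2\|y\|^2)$ gives $\nabla^2\bar f\succeq\varepsilon I$. Thus $\bar f$ is regular.

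For $j\in J$, let $\psi_j(t)=\int_0^td_j(y,s)\,ds$. Then

$$
\partial_tf(y,t)=\partial_tf(y,0)+\sum_{j\in J}\psi_j(t),\qquad
\nabla_yf(y,t)=\nabla_yf(y,0)+\sum_{j\in J}\psi_j(t)a_j .
$$

The $\psi_j$ are nondecreasing functions of one variable, so $C_{jk}=\operatorname{Cov}(\psi_j,\psi_k)\ge0$ by Chebyshev's integral inequality. Integration by parts gives $\mathbb E\,\partial_tf=0$ and

$$
\mathbb E\,d_j=\mathbb E\,(\psi_j\,\partial_tf)=\sum_{k\in J}C_{jk}\qquad(j\in J).
$$

Substituting into (6), we obtain

$$
\nabla^2\bar f(y)=\sum_{j\notin J}(\mathbb E\,d_j)\,a_ja_j^T+\frac12\sum_{j,k\in J}C_{jk}\,(a_j-a_k)(a_j-a_k)^T .
$$

Let $G'$ have the rows $a_j^T$ for $j\notin J$ and $(a_j-a_k)^T$ for $j,k\in J$. By Lemma 6, $\bar f$ has type $G'$.

(ii) Let $L=\max_{j}\|a_j\|$ and $\ell=L\|y'-y\|$. At every point, the derivative of $\partial_tf$ in the direction $(y'-y,\ell)$ is

$$
\sum_{j\in J}d_j\big(a_j^T(y'-y)+\ell\big)\ge0 .
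$$

Hence the ratio $e^{-f(y',t+\ell)}/e^{-f(y,t)}$ is nonincreasing in $t$. After normalization, the distribution function of the numerator therefore dominates that of the denominator. This gives $q(y',\theta)-\ell\le q(y,\theta)$. Interchanging $y$ and $y'$ completes the proof. $\square$

Suppose that $0<\int e^{-f}<\infty$ and $b\in A(\operatorname{int}\operatorname{dom}f)$. Let $\pi_{f,b}$ be the probability distribution on $\{x:Ax=b\}$ with density proportional to $e^{-f}$. The next proof couples these distributions by Knothe's coordinatewise construction [14]. For separable $f$ and the single constraint $\sum_ix_i=b$, the conclusion follows from Efron's monotonicity theorem [6].

**Theorem 4.** *Let $\mathcal F$ be stable. For every $A$ there is a constant $\mathcal M$ with the following property. If $f\in\mathcal F$, $0<\int e^{-f}<\infty$, and $b,b'\in A(\operatorname{int}\operatorname{dom}f)$, then there are random vectors $X$ and $X'$, with distributions $\pi_{f,b}$ and $\pi_{f,b'}$, such that*

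$$
\|X-X'\|\le\mathcal M\|b-b'\|\quad\text{almost surely.}
$$

*In particular, the mean of $\pi_{f,b}$ is $\mathcal M$-Lipschitz in $b$.*

**Proof** After a linear change of variables depending only on $A$, we may assume that $Ax=(x_1,\dots,x_m)$. By Theorem 1, the family has some type $G$.

First let $f$ be any regular function of type $G$. Integrate out $x_n,x_{n-1},\dots,x_{m+1}$ in turn. By Lemma 7, for each $k>m$ the conditional quantile $q_k(x_1,\dots,x_{k-1},\theta)$ of $x_k$ is $L_k$-Lipschitz in $(x_1,\dots,x_{k-1})$, where $L_k$ depends only on $G$. Let $\theta_{m+1},\dots,\theta_n$ be independent and uniform on $(0,1)$. Define

$$
(X_1,\dots,X_m)=b,\qquad X_k=q_k(X_1,\dots,X_{k-1},\theta_k)\quad(k>m).
$$

Define $X'$ in the same way from $b'$, using the same $\theta_k$. These vectors have the required distributions, and

$$
\|X-X'\|\le\prod_{k>m}(1+L_k)\,\|b-b'\| .
$$

For general $f$ and $i=1,2,\dots$, consider the Moreau envelope

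$$
E_i(x)=\min_z\Big\{f(z)+\frac i2\|x-z\|^2\Big\}=\Big(f^*+\frac1{2i}\|\cdot\|^2\Big)^*(x).
$$

It has an $i$-Lipschitz gradient and increases pointwise to $f$. Since $\|\cdot\|^2$ has type $I$, two applications of Lemma 5 show that $E_i$ has a type depending only on $G$. Convolve $E_i$ with a smooth, even probability density supported in the ball of radius $1/i$. This raises its values by an amount between $0$ and $1/(2i)$. Then add $\|x\|^2/i$. The resulting functions $f_i$ are regular and have a common type depending only on $G$. They converge pointwise to $f$, and $f_i\ge E_1$.

Because $0<\int e^{-f}<\infty$, the level sets of $f$ are bounded. So $f(x)\ge\alpha\|x\|-\beta$ for some $\alpha>0$ and $\beta$, and $E_1(x)\ge\alpha\|x\|-\beta-\alpha^2/2$. By dominated convergence, $\pi_{f_i,b}\to\pi_{f,b}$ and $\pi_{f_i,b'}\to\pi_{f,b'}$ in total variation. The couplings already constructed for the $f_i$ share one constant $\mathcal M$ and form a tight sequence. Any weak limit point has the required marginals and is supported on the closed set $\{(x,x'):\|x-x'\|\le\mathcal M\|b-b'\|\}$. $\square$

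**Corollary 2.** *Suppose that the regions $\mathcal P_b=\{x\ge0:Ax=b\}$ are bounded. There is a constant $\mathcal M$, depending only on $A$, with the following property. For any positive log-concave functions $\rho_1,\dots,\rho_n$ on $(0,\infty)$, the center of gravity of $\mathcal P_b$ under the density $\prod_i\rho_i(x_i)$ is $\mathcal M$-Lipschitz in $b$ on $\{Ax:x>0\}$.*

**Proof** Boundedness gives a row vector $y$ with $yA>0$. Let $f$ be the closure of the function $-\sum_i\ln\rho_i(x_i)+k\,yAx$ on the positive orthant. It is separable, so it has type $I$, and $e^{-f}$ is integrable for large $k$. The term $k\,yAx$ is constant on $\mathcal P_b$. Apply Theorem 4 to the family of all functions of type $I$. $\square$

The choice $\rho_i(t)=t^{\omega_i}e^{-c_it/\mu}$ gives a bound that is uniform in $\omega\ge0$, $c$ and $\mu>0$. With $\rho_i=1$, Theorem 4 strengthens Hoffman's bound. The uniform distribution on $\mathcal P_b$ can be transported to the uniform distribution on $\mathcal P_{b'}$ without moving any mass farther than $\mathcal M\|b-b'\|$.

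## 5. The central paths of the classical barriers

Theorems 2 and 4 together give the following structure for covariance matrices.

**Lemma 8.** *Let $\mathcal F$ be stable. The covariance matrices of the probability densities proportional to $e^{-f}$, where $f\in\mathcal F$ and $0<\int e^{-f}<\infty$, satisfy the conditions of Theorem 2.*

**Proof** Let $X$ have such a density, with covariance matrix $\Sigma$, and fix $v\neq0$. Put $T=v^TX$. By Theorem 4 with $A=v^T$, the function $\xi(t)=\mathbb E(X\mid T=t)$ is $\mathcal M$-Lipschitz, with $\mathcal M$ independent of $f$. If $T'$ is an independent copy of $T$, then

$$
\Sigma v=\operatorname{Cov}(\xi(T),T)=\tfrac12\,\mathbb E\big[(\xi(T)-\xi(T'))(T-T')\big].
$$

Hence $\|\Sigma v\|\le\mathcal M\operatorname{Var}T=\mathcal M\,v^T\Sigma v$, which is condition (b). $\square$

Fix $H\in\mathbb R^{N\times n}$ with nonzero rows. Let $Q=\{x:Hx\le h\}$ be bounded with nonempty interior, and write $s=h-Hx$ and $S=\operatorname{diag}(s)$. We consider four barriers on $\operatorname{int}Q$:

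- the weighted logarithmic barrier $-\sum_j\omega_j\ln s_j$, with $\omega>0$;
- the volumetric barrier $\frac12\ln\det(H^TS^{-2}H)$ of Vaidya [26];
- the entropic barrier of Bubeck and Eldan [2], which is the conjugate of $p\mapsto\ln\int_Qe^{p^Tz}dz$;
- the universal barrier $\ln\operatorname{vol}\big((Q-x)^\circ\big)$ of Nesterov and Nemirovskii [20], where $\circ$ denotes the polar.

Inequality (5) holds with $\nu=\sum_j\omega_j$ for the first barrier, and with $\nu=n$ for the other three [1,3,16].

**Theorem 5.** *For fixed $H$, the family of all these barriers, over all such $h$ and all $\omega>0$, is stable. Consequently, for every $A$ and $c$, their central paths converge as $\mu\to0^+$ and are Lipschitz in $(\mu,b)$ on $[0,\infty)\times A(\operatorname{int}Q)$. The Lipschitz constant is independent of $h$, and of $\omega$ when $\|\omega\|=1$.*

**Proof** By Theorem 3, it is enough to check that the Hessians of each kind satisfy condition (b) of Theorem 2. The logarithmic Hessians have the form $H^TDH$, so they do.

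The Hessians of the entropic barrier are the inverses of the covariance matrices of the densities proportional to $e^{p^Tz}$ on $Q$. The indicator function of $Q$ minus $p^Tz$ has type $H$. So Lemma 8 and the statement about inverses in Theorem 2 apply.

Let $\sigma_Q$ be the support function of $Q$. Since

$$
n!\,\operatorname{vol}\big((Q-x)^\circ\big)=\int_{\mathbb R^n}e^{x^Tz-\sigma_Q(z)}\,dz ,
$$

the Hessian of the universal barrier is the covariance matrix of the density proportional to the integrand. By Lemma 5, $\sigma_Q(z)-x^Tz$ has type $H^*$. So Lemma 8 applies again.

For the volumetric barrier, let $\Pi$ be the orthogonal projection onto $\operatorname{col}(S^{-1}H)$. Let $\Lambda$ be its diagonal part and $\Pi^{(2)}$ its entrywise square. The Hessian is

$$
W=H^TS^{-1}BS^{-1}H,\qquad B=3\Lambda-2\Pi^{(2)}\succeq\Lambda ;
$$

see [1,26]. Fix $v\ne0$ and let $z=S^{-1}Hv$. Since $\Pi z=z$, we have $z_i^2\le\Pi_{ii}\|z\|^2$. Therefore

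$$
v^TWv\ge\sum_i\Pi_{ii}z_i^2\ge\frac{\sum_iz_i^4}{\|z\|^2}\ge\frac{\|z\|^2}{N}. \tag{7}
$$

By Stewart's theorem [23], the matrix $S\Pi S^{-1}=H(H^TS^{-2}H)^{-1}H^TS^{-2}$ has norm at most some $\chi$ depending only on $H$. Hence $|B_{ij}|\le3|\Pi_{ij}|\le3\chi s_i/s_j$. Let $\delta$ be the smallest nonzero value of $|(Hv)_j|$. For each $i$,

$$
|(S^{-1}Bz)_i|\le3\chi\sum_j\frac{|(Hv)_j|}{s_j^2}\le\frac{3\chi}{\delta}\|z\|^2 .
$$

Together with (7), this gives $\|Wv\|\le3\chi N^{3/2}\|H\|\,\delta^{-1}\,v^TWv$, as required. Finally, the paths exist for all $\mu>0$ because $Q$ is bounded. $\square$

Self-concordance and a polyhedral domain do not by themselves imply stability. On the positive quadrant, let

$$
f(x)=-2\ln x_1-2\ln x_2+\varepsilon\sin\ln(x_1/x_2).
$$

The first three derivatives of the last term are $O(\varepsilon)$ in the local norm of the logarithmic barrier. So $f$ is a self-concordant barrier for small $\varepsilon>0$. However, $\partial_1\partial_2f=\varepsilon\sin\ln(x_1/x_2)/(x_1x_2)$, while $\partial_2^2f=(2+O(\varepsilon))/x_2^2$. Condition (b) of Theorem 2 therefore fails for $v=e_2$.

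The constant in Corollary 2 comes from $n-m$ rounds of elimination and may be very large. We do not know whether it can be replaced by the Dikin–Stewart–Todd constant, $\sup\|A_W^+\|$ over positive diagonal $W$, which bounds the marginal derivatives of the weighted analytic centers.
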